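# A Staircase Law for the Margin Natarajan Dimension of Convex Classifiers Taking Values in $\mathbb R^Q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guaranteed risks based on the margin Natarajan dimension grow with the number $Q$ of categories. We determine what must replace $Q$ when the class of score functions is convex. If the scores lie in $[-M,M]$ and the dimension at scale $\eta$ is at most $d$, the worst-case sample complexity of learning with margin $\gamma$ is of order $d\,(M/\gamma)^{1/J}/\epsilon$, where $J$ is the largest integer such that $2J\eta<\gamma$. It is infinite for $J=0$. The upper and lower bounds match, except for one logarithm at the scales where $J$ jumps. Without a bound on the scores, finiteness of the dimension at every scale does not imply learnability. With the second margin operator, on the contrary, the dependence on $M$ disappears.

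## 1 Introduction

A classifier taking values in $\mathbb R^Q$ returns one score per category. Guermeur (2007) proposed to measure its capacity by the scale-sensitive $\Psi$-dimensions, and proved a generalized Sauer lemma for one of them, the margin Natarajan dimension. That lemma evaluates the dimension at the scale $\gamma/24$, involves two margin operators, $\Delta$ and $\Delta^*$, and contains $Q$ explicitly. Later refinements (Guermeur, 2020) still contain $Q$, and single out the correct dependence of the risk on the sample size, on $Q$ and on $\gamma$ as a main open problem.

For classifiers taking values in the set of categories, the question has since been settled. The right capacity measure is the DS dimension (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022), and the sample complexity is linear in it (Pabbaraju, 2026). The Natarajan dimension can equal $1$ while the DS dimension is infinite (Brukhim et al., 2022), so no bound in terms of the former can be free of $Q$ in general. Many margin classifiers, however, form convex classes. The M-SVMs and the voting classifiers are examples. For linear scores with bounded dimension or bounded Euclidean norm, Daniely and Shalev-Shwartz (2014) give bounds free of $Q$, expressed in terms of these geometric parameters. Optimal scales have been studied for real-valued classes (Aiyer et al., 2026; Ashlagi et al., 2026).

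This paper determines how much the margin Natarajan dimension guarantees for a convex class when $Q$ is unrestricted. The number of categories is replaced by a power of the range-to-margin ratio $M/\gamma$, and the optimal exponent is a discontinuous function of the scale $\eta$. It is $1$ on $[\gamma/4,\gamma/2)$, $1/2$ on $[\gamma/6,\gamma/4)$, $1/3$ on $[\gamma/8,\gamma/6)$, and so on. The constant in the scale, usually treated as a technicality, thus decides the rate.

Section 2 sets the framework and states this law. The upper bound is proved in Section 3. Section 4 constructs the extremal classes, together with an unlearnable convex class whose dimension is finite at all scales. Section 5 shows that $\Delta^*$ obeys a different law.

## 2 Large margin classifiers and their sample complexity

Let $\mathcal X$ be the description space and $\mathcal Y=\{1,\dots,Q\}$ the set of categories, with $2\le Q\le\infty$. We consider a class $\mathcal G$ of functions from $\mathcal X$ into $\mathbb R^Q$. If $Q=\infty$, every vector $g(x)$ is supposed to be bounded. The class is *$M$-bounded* if all its scores lie in $[-M,M]$. We make the usual measurability assumptions, write $[n]=\{1,\dots,n\}$, and denote by $c,C$ positive absolute constants.

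**Definition 1 (Margin operators; Guermeur, 2007).** Set
$$\Delta g_k(x)=\tfrac12\Big(g_k(x)-\sup_{l\ne k}g_l(x)\Big),\qquad \Delta^*g_k(x)=\operatorname{sign}(\Delta g_k(x))\,\sup_l\Delta g_l(x).$$
The symbol $\Delta^\#$ stands for either operator, and $\Delta^\#_\gamma$ for its truncation to $[-\gamma,\gamma]$. For a probability measure $P$ on $\mathcal X\times\mathcal Y$, the margin risk is $R_\gamma(g)=P(\Delta g_Y(X)<\gamma)$.

One has $\Delta^*g_k=-\sup_{l\ne k}\Delta g_l$, and $\Delta^\#g_k+\Delta^\#g_l\le0$ for $k\ne l$.

**Definition 2 (Margin Natarajan dimension; Guermeur, 2007).** Points $x_1,\dots,x_n$ are *$\eta$-N-shattered* by $\Delta^\#\mathcal G$ if there are categories $k_i\neq l_i$ and biases $b_i\in\mathbb R$ such that, for every $s\in\{-1,1\}^n$, some $g\in\mathcal G$ satisfies
$$\Delta^\#g_{k_i}(x_i)\ge b_i+\eta\ \text{ if }s_i=1,\qquad \Delta^\#g_{l_i}(x_i)\ge -b_i+\eta\ \text{ if }s_i=-1 .$$
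The supremum of such $n$ is $\text{N-dim}(\Delta^\#\mathcal G,\eta)$.

Replacing $\Delta^\#$ with $\Delta^\#_\gamma$ amounts to imposing $|b_i|\le\gamma-\eta$, which can only decrease the dimension. Our upper bounds use the truncated operator and our lower bounds the untruncated one, so each holds for both.

**Definition 3 (DS dimension with margin $\gamma$).** A nonempty finite set $V\subset\mathcal Y^n$ is a *pseudo-cube* if, for every $v\in V$ and $i\in[n]$, some word of $V$ differs from $v$ exactly in coordinate $i$. We denote by $\text{DS}(\mathcal G,\gamma)$ the supremum of the $n$ for which there are points $x_1,\dots,x_n$, a pseudo-cube $V\subset\mathcal Y^n$ and functions $g^v\in\mathcal G$ with $\Delta g^v_{v_i}(x_i)\ge\gamma$ for all $v$ and $i$.

Known results identify this dimension with the sample complexity.

**Proposition 1.** *Let $D=\text{DS}(\mathcal G,\gamma)\ge2$, and let $\epsilon,\delta$ be smaller than an absolute constant.*

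1. *For the measures $P$ such that $R_\gamma(g)=0$ for some $g\in\mathcal G$, the optimal sample size to reach a risk at most $\epsilon$ with probability $1-\delta$ is $\Theta((D+\ln(1/\delta))/\epsilon)$.*
2. *For arbitrary $P$, a risk at most $\inf_{\mathcal G}R_\gamma+\epsilon$ is reached with probability $1-\delta$ from $\tilde O(D/\epsilon+(d+\ln(1/\delta))/\epsilon^2)$ examples. Here $d=\max(1,\text{N-dim}(\Delta_\gamma\mathcal G,\gamma))$, and the hidden logarithms do not involve $Q$.*

*Proof.* For a class of category-valued functions of DS dimension $D$ and Natarajan dimension $d$, these upper bounds are Corollaries 1.1 and 1.2 of Pabbaraju (2026), the latter resting on Cohen et al. (2025). The lower bound is Theorem 2.5 of Hanneke et al. (2024), which we apply to the pseudo-cubes of Definition 3.

For the upper bounds we use a device of Pabbaraju (2024). Let $h_g(x)=k$ if $\Delta g_k(x)\ge\gamma$, and let $h_g(x)$ be a new label reserved for $g$ if there is no such $k$. The risk of $h_g$ is $R_\gamma(g)$. No reserved label occurs in a pseudo-cube of dimension at least $2$, since it would occur in two distinct words. The DS and Natarajan dimensions of $\{h_g\}$ are therefore at most $D$ and $d$. ∎

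It thus suffices to compute the following quantity.

**Definition 4 (Category-free complexity).** $\mathcal D(d,M,\gamma,\eta)$ is the supremum of $\text{DS}(\mathcal G,\gamma)$ over all $\mathcal X$, all finite $Q$ and all convex $M$-bounded classes with $\text{N-dim}(\Delta\mathcal G,\eta)\le d$.

**Theorem 1 (Staircase law).** *Let $0<\eta\le\gamma\le M$, let $d\ge2$ be an integer, and let $J$ be the largest integer such that $2J\eta<\gamma$.*

1. *If $J=0$ and $M\ge32\gamma$, then $\mathcal D=\infty$.*
2. *If $J\ge1$, there are $c_1,c_2>0$, depending only on $\eta/\gamma$, such that*
$$c_1\,d\,(M/\gamma)^{1/J}\ \le\ \mathcal D\ \le\ c_2\,d\,(M/\gamma)^{1/J},$$
*the lower bound being divided by $\ln(2M/\gamma)$ when $\gamma/(2\eta)$ is an integer.*
3. *If $\Lambda=\lceil\ln(M/\gamma)\rceil$ is large enough and $\eta=\gamma/(4\Lambda)$, then*
$$c\,d\,\Lambda/\ln\Lambda\ \le\ \mathcal D\ \le\ C\,d\,\Lambda\ln\Lambda .$$

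At the scale $\gamma/24$ of Guermeur's lemma, the optimal exponent is $1/11$. By Proposition 1, for noisy data this power of $M/\gamma$ multiplies only the term in $1/\epsilon$.

## 3 Bounding the sample complexity in terms of the margin Natarajan dimension

**Theorem 2.** *Let $\mathcal G$ be convex and $M$-bounded, with $M\ge\gamma$ and $Q\le\infty$. Let $J\geq 1$ be an integer such that $\theta=1-2J\eta/\gamma>0$, and let $d=\max(1,\text{N-dim}(\Delta_\gamma\mathcal G,\eta))$. Then*
$$\text{DS}(\mathcal G,\gamma)\le \frac{C J\ln(2J)}{\theta}\Big(\frac M\gamma\Big)^{1/J}d .$$

This gives the upper bounds of Theorem 1, taking $J=\Lambda$ for its third part.

The proof considers the linear program that minimizes the sum of the winning scores under margin constraints. There is room for $J$ disjoint windows of width more than $2\eta$ between $0$ and $\gamma$. In each window, setting aside about $\rho d$ examples divides the sum of the Lagrange multipliers of the other examples by $\rho$. When this sum is small, the labels can be reconstructed from few of them, which is impossible in a large pseudo-cube. Adding constraints by nets recalls Clarkson (1995), and the last step is a form of sample compression (Littlestone and Warmuth, 1986).

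A *test* is a tuple $(x,k,l,b)$ with $k\ne l$ and $0\le b\le\gamma-\eta$. A function $g$ is *positive* on it if $\Delta^\#g_k(x)\ge b+\eta$, and *negative* if $\Delta^\#g_l(x)\ge-b+\eta$. It can be neither, but not both. The first lemma is a version of the $\epsilon$-net theorem (Haussler and Welzl, 1987) for these partially defined signs.

**Lemma 1.** *Let $\text{N-dim}(\Delta^\#_\gamma\mathcal G,\eta)\le d$ with $d\ge1$, and let $0<\kappa\le1/2$. Let $\nu$ be a probability on a finite set of tests, in which tests having the same $x$ have the same $k$ and $b$. One can select at most $(4d/\kappa)\ln(2/\kappa)$ of these tests so that every $g\in\mathcal G$ positive on all of them is negative on a $\nu$-mass smaller than $\kappa$.*

*Proof.* Suppose not, and draw $N=\lfloor(3d/\kappa)\ln(2/\kappa)\rfloor+1$ independent tests from $\nu$. Fix a sign vector with $j$ negative entries and condition on the tests in the other positions. Some $g$ is positive on those tests and negative on a mass at least $\kappa$, so the vector is realized with probability at least $\kappa^j$. The expected number of realized vectors is hence at least $(1+\kappa)^N$.

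Positions shattered by the realized vectors carry distinct points $x$, and these points are $\eta$-N-shattered. By Sauer's lemma (Sauer, 1972),
$$(1+\kappa)^N\le\sum_{j\le d}\binom Nj\le(2/\kappa)^d(1+\kappa/2)^N .$$
Since $\ln\frac{1+\kappa}{1+\kappa/2}\ge\kappa/3$, this contradicts the choice of $N$. ∎

Fix $x_1,\dots,x_n$, $V$ and $(g^v)$ as in Definition 3. Let $K$ be the convex hull of the $g^v$, restricted to these points.

**Lemma 2.** *For every $\zeta>0$, one can restrict $K$ to a finite set of categories, containing those of $V$, so that the margins $\Delta g^v_{v_i}(x_i)$ do not decrease and the restricted class $\tilde K$ satisfies $\text{N-dim}(\Delta^\#_\gamma\tilde K,\eta+\zeta)\le\text{N-dim}(\Delta^\#_\gamma K,\eta)$.*

*Proof.* The vectors $(g^v_y(x_i))_{v,i}$, for $y\in\mathcal Y$, form a bounded set in finite dimension. Partition it into finitely many cells of $\ell_\infty$-diameter at most $\zeta$. Keep the categories of $V$ and two categories in each cell, or the only one if there is just one. If $k$ is kept and $l\ne k$, some kept category other than $k$ lies in the cell of $l$. Thus $\Delta g_k$ and $\Delta^*g_k=-\sup_{l\ne k}\Delta g_l$ change by at most $\zeta$ on $K$. ∎

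Letting $\zeta$ tend to $0$ in the final bound, we may suppose $Q$ finite. Fix $v\in V$, and put $\lambda_{il}(g)=\frac12(g_{v_i}(x_i)-g_l(x_i))$ for $l\ne v_i$. For a vector $a\in(0,\gamma]^n$ of required margins, define
$$W(a)=\min\Big\{\sum_i g_{v_i}(x_i):\ g\in K,\ \lambda_{il}(g)\ge a_i\text{ for all }i,l\Big\}.$$
This linear program is feasible, because of $g^v$. By duality, there are multipliers $\alpha_{il}\ge0$ such that
$$\forall g\in K,\qquad\sum_i g_{v_i}(x_i)\ \ge\ W(a)+\sum_{i,l}\alpha_{il}\big(\lambda_{il}(g)-a_i\big).\tag{1}$$
Write $\alpha_i=\sum_l\alpha_{il}$.

**Lemma 3.** *Let $\mathcal B\subset(0,\gamma]$ have $r$ elements, the smallest being $\beta$, and let $u\ge0$. Suppose that for every $v\in V$ there are $a\in\mathcal B^n$, multipliers satisfying (1) and a set $U\subset[n]$ such that $a_i=\beta$ outside $U$ and $|U|+2\sum_{i\notin U}\alpha_i\le u$. Then $n\le3u\ln(8(r+1))$.*

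*Proof.* Fix $v$. Put $A=\sum_{i\notin U}\alpha_i$ and $U'=U\cup\{i:\alpha_i>2\}$, so that $|U'|\le|U|+A/2$. Let $K'$ be the set of $g\in K$ satisfying the constraints with $i\in U'$.

For $g\in K'$, let $z_i=\max_yg_y(x_i)-g_{v_i}(x_i)\ge0$. Since $\lambda_{il}(g)\ge-z_i/2$, inequality (1) gives
$$\sum_i\max_yg_y(x_i)\ge W(a)+\sum_iz_i-\sum_{i\notin U'}\alpha_i\Big(\frac{z_i}2+\beta\Big)\ge W(a)-\beta A .$$
Choose probabilities $q_1,\dots,q_n$ on $\mathcal Y$ maximizing $\min_{g\in K'}\sum_i\langle q_i,g(x_i)\rangle$, by a rule depending on $K'$ alone. By the minimax theorem, the maximum is at least $W(a)-\beta A$. A minimizer $g$ of $W(a)$ belongs to $K'$ and has all its margins at least $\beta$. Hence
$$W(a)-\beta A\le\sum_i\langle q_i,g(x_i)\rangle\le W(a)-2\beta\sum_i(1-q_i(v_i)).$$
The set $E=\{i\notin U':q_i(v_i)\le1/2\}$ therefore has at most $A$ elements, and $S=U'\cup E$ has at most $u$.

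Call $(U',a|_{U'},E)$ the *type* of $v$. The type and $v|_S$ determine $K'$, then the $q_i$, and then $v$, since $q_i(v_i)>1/2$ outside $S$. Distinct words of the same type thus lie in disjoint fibers $\{v'\in V:v'|_S=v|_S\}$.

Each fiber is a pseudo-cube in the remaining $n-|S|$ coordinates. It has at least $2^{n-|S|}$ words, as is seen by splitting on one coordinate and using induction. A given type therefore accounts for a fraction at most $2^{|S|-n}$ of $V$. Summing over the types,
$$2^n\le\sum_{s\le u}\binom ns(2(r+1))^s\le(8(r+1))^u(5/4)^n ,$$
and $\ln(8/5)>1/3$. ∎

*Proof of Theorem 2.* Put
$$w=\frac\gamma J\Big(1-\frac\theta2\Big),\qquad \xi=w-2\eta=\frac{\gamma\theta}{2J},\qquad\beta_j=\gamma-jw\quad(0\le j\le J).$$
Then $\beta_J>0$ and $w/\xi\le2/\theta$. Put also
$$H=\ln(8(J+2)),\qquad\rho=(24HM/w)^{1/J},\qquad A_j=(2nM/w)\,\rho^{-j},$$
so that $A_J=n/(12H)$.

Fix $v$, and start from $U=\emptyset$ and $a^{(0)}=(\gamma,\dots,\gamma)$. We proceed in $J$ stages. Stage $j$ ends with a vector $a^{(j)}$, equal to $\beta_j$ outside $U$, and multipliers such that $\sum_{i\notin U}\alpha_i\le A_j$.

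Stage $j$ begins by lowering the entries outside $U$ from $\beta_{j-1}$ to $\beta_j$. This decreases $W$ by at most $wA_{j-1}$. For $j=1$ the reason is that $|W|\le nM$. For $j>1$, apply (1), written for $a^{(j-1)}$, to the new minimizer.

As long as the current multipliers satisfy $A:=\sum_{i\notin U}\alpha_i>A_j$, perform the following round. Give the mass $\alpha_{il}/A$ to the test $(x_i,v_i,l,\beta_{j-1}-\eta)$, for $i\notin U$ and $l\ne v_i$. Lemma 1, with $\Delta$ and $\kappa=1/2$, selects at most $12d$ tests. Add their indices to $U$, raise the corresponding entries back to $\beta_{j-1}$, and solve the program again.

The new minimizer $g$ is positive on the selected tests. On a mass greater than $1/2$ it is therefore not negative, which means that $\Delta g_l(x_i)<2\eta-\beta_{j-1}$. Since $v_i$ has the highest score at $x_i$, we have $\Delta g_l(x_i)=-\lambda_{il}(g)$, so $\lambda_{il}(g)>\beta_j+\xi$ on these tests. Insert $g$ in (1), written before the round. All the terms of the last sum are nonnegative, so $W$ has increased by at least $\xi A_j/2$.

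Throughout the stage $a\le a^{(j-1)}$, and hence $W(a)\le W(a^{(j-1)})$. The stage thus ends after at most
$$\frac{2wA_{j-1}}{\xi A_j}\le\frac{4\rho}\theta$$
rounds. After the $J$ stages, $|U|\le48dJ\rho/\theta$. Lemma 3, with $\mathcal B=\{\beta_0,\dots,\beta_J\}$, gives
$$n\le3H\Big(\frac{48dJ\rho}\theta+\frac n{6H}\Big),\qquad\text{that is,}\qquad n\le\frac{288HJ\rho\,d}\theta .$$
Finally $w\ge\gamma/(2J)$, so $\rho\le(48HJ)^{1/J}(M/\gamma)^{1/J}\le C(M/\gamma)^{1/J}$. ∎

## 4 Margin Natarajan dimension of the extremal classes

By Theorem 2 of Brukhim et al. (2022), there is a class of Natarajan dimension $1$ and infinite DS dimension. For every $n$, there is thus a pseudo-cube $V_n$ of dimension $n$ with the following property.

**(P)** No projection on two coordinates contains a product $\{k,l\}\times\{k',l'\}$ with $k\ne l$ and $k'\ne l'$.

We embed such sets in convex classes. Mixtures create new shattered sets, and we destroy them by means of auxiliary categories. The auxiliary categories that are close to winning at one point will reveal the margins at other points.

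### 4.1 A general construction

Let $V$ be a set of words satisfying (P), with finitely many symbols in each coordinate. The description space is the set of coordinates. For a finitely supported probability $\mu$ on $V$, put $p_{iy}=\mu\{v:v_i=y\}$. Two objects are attached to each coordinate $i$.

* The *floor* is $f_i=\max_{F\in\mathcal F_i}F$, where $\mathcal F_i$ is a finite family of affine functions of $\mu$ with values in $[0,1]$. We require $3/4\le f_i\le7/8$.
* The *profile* is a concave, nondecreasing, piecewise linear function $\varphi_i$ with finitely many pieces. It equals $s_it$ on a neighborhood of $(-\infty,0]$, and $\gamma$ on $[1/8,\infty)$.

Note that $s_i\ge8\gamma$, and that $\varphi_i$ is the minimum of its affine pieces $\ell$. Each piece has a slope in $[0,s_i]$ and satisfies $0\le\ell(0)\le\gamma$. On $[0,\gamma]$, $\varphi_i^{-1}$ denotes the smallest preimage.

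At the point $i$, the function $g^\mu$ gives the score $2s_ip_{iy}$ to the *main* category $y$. It gives the score
$$2s_ip_{iy}-2\ell\big(p_{iy}-F(\mu)\big)$$
to the *auxiliary* category $(y,\ell,F)$. Every auxiliary category is present in at least two copies, and further copies make the number of categories the same at all points. The class $\mathcal G=\{g^\mu\}$ is convex, and its scores at $i$ lie in $[-4s_i,4s_i]$. Put $e_{iy}=p_{iy}-f_i$.

**Lemma 4.** *The Dirac mass at $v$ gives the margin $\gamma$ to $v_i$ at every $i$. In a set $\eta$-N-shattered by $\Delta\mathcal G$, all the points but at most one have the following properties, possibly after exchanging $k_i$ with $l_i$ and changing the sign of $b_i$. The category $k_i$ is main, $l_i$ is auxiliary with third component $F_i$, and $\eta\le b_i\le\gamma-\eta$. Moreover, with $t_i^\pm=\varphi_i^{-1}(b_i\pm\eta)$,*
$$\text{sign }+\text{ at }i\ \Rightarrow\ e_{ik_i}\ge t_i^+,\qquad\quad \text{sign }-\text{ at }i\ \Rightarrow\ e_{ik_i}\le t_i^-\ \text{ and }\ f_i-F_i\le t_i^- .\tag{2}$$

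*Proof.* At most one $y$ has $e_{iy}>0$, because $f_i\ge3/4$. Halve the scores at $i$ and subtract $s_if_i$. The main category $y$ gets $s_ie_{iy}$. The category $(y,\ell,F)$ gets
$$s_ie_{iy}-\ell(e_{iy}+f_i-F)\ \le\ s_i(e_{iy})_+-\varphi_i(f_i-F).$$
It gets exactly $0$ if $\ell$ is the first piece and $F(\mu)=f_i(\mu)$. The highest value is therefore $s_i\max_y(e_{iy})_+$. Since the auxiliary categories are duplicated,
$$\Delta g^\mu_{(y,\ell,F)}(i)\le-\varphi_i(f_i-F)\le0.\tag{3}$$
Comparing $y$ with its own auxiliary categories gives
$$\Delta g^\mu_y(i)\le\varphi_i(e_{iy}),\quad\text{with equality if }e_{iy}>0 .\tag{4}$$
Equality holds because the other competitors then have nonpositive values, and $\varphi_i(e_{iy})\le s_ie_{iy}$. For the Dirac mass at $v$, $e_{iv_i}\ge1/8$, which proves the first assertion.

In a shattered set we may suppose $b_i\ge0$. By (3) and (4), $k_i$ is main and $b_i+\eta\le\gamma$. If $l_i$ is also main, then under either sign the designated category $y$ has $\Delta g^\mu_y(i)>-\gamma$. Hence $e_{iy}>-1/8$ and $p_{iy}>5/8$. Two events of probability greater than $1/2$ intersect, so two points of this kind would contradict (P).

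At the other points $l_i$ is auxiliary, and (3) forces $b_i\ge\eta$. Then (2) follows from (3), (4) and $\Delta g_{k_i}\le-\Delta g_{l_i}$. ∎

We call *ordinary* the points of a shattered set at which $l_i$ is auxiliary. It remains to choose floors and profiles that allow very few of them.

### 4.2 The polynomial lower bounds

*Proof of Theorem 1, part 1 and lower bound of part 2.* Take $V=V_n$, with the same profile and the same floor at all points.

*The profile.* Let $h=\gamma/(J+1)\le2\eta$ and $\rho\ge8$. Put $\tau_0=0$ and $\tau_r=\rho^{\,r-J-1}/8$ for $1\le r\le J+1$. The profile $\varphi$ interpolates linearly the values $\varphi(\tau_r)=rh$. Its initial slope is $8h\rho^J$, so the class is $32\gamma\rho^J$-bounded.

*The floor.* Let $\Sigma\subset(0,1/8]$ be a finite set, to be chosen, and let $N=n|\Sigma|$. For every set $T$ of at most $N$ triples $(j,y,\sigma)$, with $j\in[n]$, $y$ a main category and $\sigma\in\Sigma$, let
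$$F_T=\frac{\frac34N+\sum_{(j,y,\sigma)\in T}(p_{jy}-\sigma)}{N+|T|},\qquad f=\max_TF_T .$$
These functions take their values in $[0,7/8]$, and $F_\emptyset=3/4$. We have
$$(N+|T|)(f-F_T)=N\big(f-\tfrac34\big)-\sum_{T}(e_{jy}-\sigma).$$
The minimum of the left side over $T$ is $0$. The right side is minimized by the set of triples with $e_{jy}>\sigma$, which has at most $N$ elements. Consequently, for every $T$,
$$2N(f-F_T)\ \ge\sum_{(j,y,\sigma)\notin T}(e_{jy}-\sigma)_++\sum_{(j,y,\sigma)\in T}(\sigma-e_{jy})_+ .\tag{5}$$

*The dimension.* Suppose that for every $b\in[\eta,\gamma-\eta]$, with $t^\pm=\varphi^{-1}(b\pm\eta)$, some $\sigma\in\Sigma$ satisfies
$$\min(\sigma-t^-,\ t^+-\sigma)>2Nt^- .\tag{6}$$
Let $i,j$ be two ordinary points with $b_i\le b_j$. Write $F_i=F_T$, and take $\sigma$ given by (6) for $b_j$. Consider a pattern with the sign $-$ at $i$. Give $j$ the sign $-$ if $(j,k_j,\sigma)\in T$, and the sign $+$ otherwise. By (2) at $j$, (5) and (6), we get $f-F_T>t_j^-\ge t_i^-$. This contradicts (2) at $i$. Hence $\text{N-dim}(\Delta\mathcal G,\eta)\le2$, whereas $\text{DS}(\mathcal G,\gamma)=n$.

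*The choice of $\Sigma$.* There are three cases.

* If $J=0$, the interval of the $b$ is empty unless $\eta=\gamma/2$, and then $t^-=0$ and $t^+=1/8$. The set $\Sigma=\{1/16\}$ works for every $n$. This proves part 1.
* If $J\ge1$ and $2\eta>h$, write $2\eta=(1+2\xi)h$ with $0<\xi<1/2$. The interval $[b-\eta+\xi h,\,b+\eta-\xi h]$ has length $h$ and lies in $(0,\gamma)$, so it contains $rh$ for some $r\in[J]$. Then $t^-\le\tau_r$ and $t^+\ge\xi\tau_{r+1}$. With $\Sigma=\{\xi\tau_{r+1}/2:r\in[J]\}$, the minimum in (6) is at least $(\xi\rho/2-1)\tau_r$. Thus (6) holds for $n\le\xi\rho/(8J)$.
* If $J\ge1$ and $2\eta=h$, then $t^+\ge\max(\tau_1,\rho t^-)$. Indeed $\varphi^{-1}(z+h)=\rho\,\varphi^{-1}(z)$ for $h\le z\le\gamma-h$, and the inequality extends to $[0,h]$ by linearity. Let $\Sigma$ consist of the powers of $2$ in $[\tau_1/4,1/8]$, and take $\sigma\in(t^+/4,t^+/2]$. The minimum in (6) exceeds $t^+/4-t^-\ge\rho t^-/8$. Since $|\Sigma|\le J\log_2\rho+3$, (6) holds for $n\le\rho/(16(J\log_2\rho+3))$.

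For $J\ge1$ and $M/\gamma$ large, take $\rho=(M/(32\gamma))^{1/J}$ and the largest admissible $n$. Form the product of $\lfloor d/2\rfloor$ copies of the class on disjoint description spaces. Its margin Natarajan dimension is at most $d$. A product of pseudo-cubes is a pseudo-cube, so $\mathcal D\ge\lfloor d/2\rfloor n$. For bounded $M/\gamma$ it suffices that $\mathcal D\ge d$, as shown by the class of all functions from $[d]$ into $[-\gamma,\gamma]^2$. ∎

### 4.3 Fine scales and unbounded scores

**Lemma 5.** *Let the coordinates of $V$ be $1,2,\dots$, and let $L_1,L_2,\dots$ be positive integers. There are floors and profiles with $s_1=8\gamma$ and $s_{i+1}=8L_i(L_i+1)s_i$ such that, for every $\eta>0$,*
$$\text{N-dim}(\Delta\mathcal G,\eta)\le2+\big|\{j:\ L_j<3\gamma/(2\eta)\}\big| .$$

*Proof.* Take $\varphi_i(t)=\min(s_it,\gamma)$. Put $\kappa_i=1/(8(L_i+1))$ and $\sigma_i=\gamma/(L_is_i)$. Define $f_1=3/4$ and
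$$f_{i+1}=\frac34+\kappa_i\Big(f_i+\sum_{r=1}^{L_i}\max\big(f_i,\ \max_yp_{iy}-r\sigma_i\big)\Big).$$
Each of the $L_i+1$ terms in the parentheses is a maximum of affine functions, and $\mathcal F_{i+1}$ is obtained by choosing one of them in each term. The requirements on floors are met. For $F\in\mathcal F_{i+1}$, the deficit $f_{i+1}-F$ is $\kappa_i$ times the sum of the nonnegative deficits of these choices.

Let $j<i$ be ordinary points, and suppose that $L_j\ge3\gamma/(2\eta)$. Then $t_j^+-t_j^-\ge3\sigma_j$, so some $r\in[L_j]$ satisfies $t_j^-+\sigma_j\le r\sigma_j\le t_j^+-\sigma_j$. Follow the first term of the recursion from $F_i$ down to an element of $\mathcal F_{j+1}$, and consider the choice this element makes in the $r$-th maximum.

If the choice is $p_{jk_j}-r\sigma_j$, its deficit is at least $\sigma_j$ under the sign $-$ at $j$. Any other choice is at most $f_j$ under the sign $+$ at $j$, and its deficit is then at least $\sigma_j$ as well. Some pattern with the sign $-$ at $i$ therefore has
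$$f_i-F_i\ge\kappa_{i-1}\cdots\kappa_j\,\sigma_j\ge\gamma/s_i>t_i^- ,$$
contradicting (2). Every ordinary point $j$ but the last thus satisfies $L_j<3\gamma/(2\eta)$. ∎

*End of the proof of Theorem 1.* For $\eta\le\gamma/2$, take $V=V_n$ and $L_j=L=\lceil3\gamma/(2\eta)\rceil$. The dimension is at most $2$, and the scores are bounded by $32\gamma(8L(L+1))^{n-1}$. Since $8L(L+1)\le(\gamma/\eta)^8$, taking products gives, for $M\ge32\gamma$,
$$\mathcal D\ge\Big\lfloor\frac d2\Big\rfloor\frac{\ln(M/(32\gamma))}{8\ln(\gamma/\eta)} .$$
This implies the lower bound of part 3. ∎

**Theorem 3.** *Let $\omega:(0,\infty)\to[0,\infty)$ tend to infinity at $0$, however slowly. There is a convex class, with $\mathcal X$ and $\mathcal Y$ countable and scores bounded at each point, such that $\text{N-dim}(\Delta\mathcal G,\eta)\le2+\omega(\eta)$ for all $\eta>0$, and which is not learnable with margin $\gamma$.*

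*Proof.* Place $V_1,V_2,\dots$ on consecutive blocks of coordinates, and complete each word with a new symbol $*$ outside its block. The union $V$ satisfies (P). Indeed, two coordinates of one block carry $*$ together or not at all, while of two coordinates in different blocks at least one carries $*$. Choose $L_j$ so that $\omega(\eta)\ge j$ whenever $\eta<3\gamma/(2L_j)$. Lemma 5 gives the bound on the dimension, and Lemma 4 gives $\text{DS}(\mathcal G,\gamma)=\infty$. ∎

## 5 The second margin operator

Guermeur (2007) prefers the dimension of $\Delta\mathcal G$ to that of $\Delta^*\mathcal G$ because it can be bounded for the M-SVMs. Once $Q$ is unrestricted, the second one guarantees much more. Let $\mathcal M_\gamma$ be the class of the functions $(x,y)\mapsto(\Delta_\gamma g_y(x))_+$, and let $P_t\text{-dim}$ denote the fat-shattering dimension at scale $t$.

**Theorem 4.** *Let $\mathcal G$ be convex, $Q\le\infty$, $\eta<\gamma/2$ and $d=\max(1,\text{N-dim}(\Delta^*_\gamma\mathcal G,\eta))$.*

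1. *Whatever the range of the scores, $\text{DS}(\mathcal G,\gamma)\le6000\,d$.*
2. *If $\mathcal G$ is $M$-bounded with $M\ge\gamma$, then $P_{2\eta}\text{-dim}(\mathcal M_\gamma)\le16\,d\,(M/\eta)\ln(4M/\eta)$.*

*Proof.* 1. We use the setting of Section 3, with $Q$ finite by Lemma 2. Fix $v$ and categories $l_i\ne v_i$. Apply Lemma 1, with $\Delta^*$ and $\kappa=1/20$, to the uniform measure on the tests $(x_i,v_i,l_i,\gamma-\eta)$. Require the margin $\gamma$ at the selected indices and $\gamma-2\eta$ elsewhere.

A minimizer of $W$ is positive on the selected tests, and negative wherever its margin equals $\gamma-2\eta$. The latter thus happens at fewer than $n/20$ indices. Let $U$ consist of these indices and the selected ones. By complementary slackness, $\alpha_i=0$ outside $U$. Lemma 3 with $r=2$ yields $n\le10\,(80d\ln40+n/20)$, whence the result.

2. Let $(x_i,y_i)_{i\le n}$ be $2\eta$-shattered, with witnesses $c_i\in[2\eta,\gamma-2\eta]$. The $x_i$ are distinct, since two categories cannot both have a positive margin. Choose $l_i\ne y_i$, and apply Lemma 1 with $\kappa=\eta/(2M)$ to the uniform measure on the tests $(x_i,y_i,l_i,c_i+\eta)$. Let $B$ be the set of selected indices, and suppose that $n\ge2|B|$.

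Take $g^0$ with all margins at least $c_i+2\eta$. Take $g^1$ with margins at least $c_i+2\eta$ on $B$ and at most $c_i-2\eta$ elsewhere. By concavity of the margin, $g^t=(1-t)g^0+tg^1$ is positive on the selected tests for all $t\in[0,1]$.

For $i\notin B$, the function $t\mapsto\Delta g^t_{y_i}(x_i)$ is $2M$-Lipschitz. It therefore lies in $[c_i-2\eta,c_i]$ on a set of measure at least $\eta/M$, and there $g^t$ is negative on the $i$-th test. By averaging, some $g^t$ is negative on a mass at least $\kappa$, a contradiction. Hence $n<2|B|$, which gives the bound. ∎

Combined with the Sauer lemma of Alon et al. (1997), the second part bounds the covering numbers of $\mathcal M_\gamma$ independently of $Q$. No such result holds for $\Delta$, as a convex version of the Cantor class of Daniely et al. (2015) shows.

On $\mathcal X=[n]$, take a category $0$ with score $3\gamma$. For each $S\subset[n]$, add a category with score $4\gamma\,\mu(S)\mathbf 1_{\{x\notin S\}}$, where $\mu$ ranges over the probabilities on subsets. The Dirac masses show that $P_{\gamma/2}\text{-dim}(\mathcal M_\gamma)\ge n$. On the other hand, the half differences of scores are affine in $\mu$, with gradients $u$ of Euclidean norm at most $\sqrt8\gamma$, and $\|\mu\|_2\le1$. If $r$ points are $\eta$-N-shattered by $\Delta\mathcal G$, averaging over the signs gives $r\eta\le\mathbb E\|\sum_i\pm u_i\|_2\le\sqrt{8r}\,\gamma$. Thus $\text{N-dim}(\Delta\mathcal G,\eta)\le8\gamma^2/\eta^2$ for every $n$. Theorem 2 therefore cannot be obtained by bounding these covering numbers.

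## 6 Conclusions and future work

For convex classes, the cost of removing $Q$ from the bounds based on the margin Natarajan dimension is the factor $(M/\gamma)^{1/J}$, where $J$ is the number of windows of width $2\eta$ that fit strictly inside the margin. This cost is infinite from the scale $\gamma/2$ on. It is logarithmic, up to iterated logarithms, at the scale $\gamma/(4\lceil\ln(M/\gamma)\rceil)$, and finiteness of the dimension at all scales does not suffice for unbounded scores. The two margin operators are not interchangeable: only $\Delta^*$ gives a sample complexity free of $M$, or covering numbers free of $Q$.

Three questions remain. We do not know whether the logarithm at the jumps of the staircase is necessary, nor the optimal dependence of the constants on $J$. Finally, the learning rules of Proposition 1 are not efficient in general, and it would be useful to reach the same rates by convex programming.
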